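\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}[1]{\langle #1\rangle}

\begin{document}

\title[Euclidean Sequencing on Many Symbols]{Euclidean Sequencing on Many Symbols: Program Size versus Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Euclidean algorithm arranges two symbols evenly around a cycle of length $N$ by $O(\log N)$ concatenations and powers. We study what such programs can achieve on $n$ symbols with prescribed multiplicities. Evenness is measured by the deviation, the largest difference between the number of instances of a symbol in an arc and its proportional share. For all but a fraction $O(1/n)$ of the multiplicity vectors, and every $g$ above a fixed polynomial in $n$ and $\log N$, the least deviation attainable with $g$ operations has the exact order $1+\min\{n,\log N\}/\log g$. For every vector, the upper bound holds up to a factor $\log\log g$. In particular, typical vectors with $N\ge2^n$ need exponentially many operations in $n$ for bounded deviation. We also give a deterministic algorithm, polynomial in $n$ and $\log N$, which attains deviation $O(n^2)$ for every vector with $n^{O(1)}\log N$ operations. Applications to production lines and to words of linear complexity are discussed.
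\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ product types enter a production line in a repeating order, the $k$th type appearing $m_k$ times in each round of length $N$. Ghezzi and Baldacci \cite{GB} measure the evenness of such a cycle by the variance of the distances between consecutive instances of a symbol, an objective known in scheduling as response time variability \cite{CKM}. Their motivation is a line which forks into one branch per product, where parts should not pile up at the fork. For two symbols, their Euclidean Sequencing Algorithm (ESA) minimizes the variance. For more symbols they give a mixed integer program with about $N^2$ variables.

The ESA has two further properties. First, it need not write the cycle out. It returns $O(\log N)$ rules, each concatenating or repeating words already built. Second, the number of instances of a symbol in any arc differs from its proportional share by less than one, because the rules generate standard Sturmian words \cite[Chapter~2]{Lothaire}. It is this small \emph{deviation} that bounds the buffers at the fork, and it does not follow from minimal variance (Example~\ref{eg:variance}). We ask how far the two properties can be kept together as $n$ grows.

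Either one can be had alone. A short program results from grouping equal symbols, and Tijdeman's algorithm \cite{Tijdeman} gives deviation below two on every alphabet. The latter, like the just-in-time method of Steiner and Yeomans \cite{SY}, lists all $N$ symbols. As Brauner and Crama \cite{BC} stress, this can be exponentially longer than the input.

A parallel question arises in combinatorics on words, where the simplicity of a word is measured by its number $p(\ell)$ of factors of length $\ell$. The Tijdeman sequences analyzed by Berth\'e et al.\ \cite{BCCSY} have $p(\ell)$ of order $\ell^{n-1}$. Multidimensional continued fractions give bounded deviation for almost all frequencies on three and four symbols \cite{BST,CLL}, with $p(\ell)=2\ell+1$ on three. These results concern a fixed alphabet. Our subject is the dependence on its size.

\subsection{Contributions of this paper}

Put $S_0:=(10n)^{204}$. The results are as follows.
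\begin{itemize}
\item For all but a fraction $O(1/n)$ of the multiplicity vectors with given $n$ and $N$, and every $g\ge S_0\log^2N$, the least deviation of a cycle produced by at most $g$ rules is
\[
\Theta\Bigl(1+\frac{\min\{n,\log N\}}{\log g}\Bigr)
\]
(Corollary~\ref{cor:programs}). For these vectors and $N\ge2^n$, bounded deviation requires $2^{\Omega(n)}$ rules.
\item For every multiplicity vector and every $S\ge S_0$, at most $S\log N$ rules suffice for deviation $O(1+n\log\log S/\log S)$ (Theorem~\ref{th:all}). The number of rules is linear in $\log N$, as for the ESA.
\item A deterministic algorithm, polynomial in $n$ and $\log N$, returns at most $S_0\log N$ rules with deviation $O(n^2)$ for every vector (Theorem~\ref{th:fast}).
\item The upper and lower bounds also hold when the constraint is $p(\ell)\le S\ell$ with $S\ge S_0$, and $S$ takes the place of $g$ (Theorems~\ref{th:all} and~\ref{th:typical}).
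\end{itemize}
A factor $\log\log S$ remains between the bounds in the worst case, and the polynomial algorithm does not attain the optimal order. The exponent in $S_0$ has not been optimized. The second moment of the distances in our cycles is within a constant factor of its minimum, but need not be minimal.

Several tools are borrowed. Expanding a position along nested blocks is due to Dumont and Thomas \cite{DT}, and Adamczewski \cite{Adamczewski} uses it to estimate deviations. Reducing a lattice along a one-parameter family of norms is the principle of Lagarias's geodesic continued fractions \cite{Lagarias}. The maximal set in Lemma~\ref{lem:packing} is a form of Ruzsa's covering argument \cite{Ruzsa}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:repetition} shows that repeated arcs force deviation. Section~\ref{sec:frames} cuts the cycle into nested blocks with few different lengths, and Section~\ref{sec:algorithm} fills the blocks with symbols. The bounds are matched in Section~\ref{sec:optimality}, and applications follow in Section~\ref{sec:apps}.

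\section{Notation and definitions}
\label{sec:notation}

Logarithms have base two unless a base is shown. All implied constants are absolute. The alphabet is $a_1,\ldots,a_n$, with $n\ge2$, and $\m$ is a vector of positive integers with sum $N$. The frequencies are $\alpha:=\m/N$. A cycle $C$ is \emph{admissible} if it contains each $a_k$ exactly $m_k$ times. We identify $C$ with a periodic word $C_1C_2\ldots$, whose finite factors are the \emph{arcs}. An arc $w$ has length $|w|$ and contains $|w|_k$ instances of $a_k$.

\begin{definition}[Deviation]
The deviation of $C$ is
\[
D(C):=\max_{w,k}\bigl||w|_k-\alpha_k|w|\bigr|.
\]
Equivalently, it is the largest range (maximum minus minimum) of the functions $E_k(s):=|C_1\ldots C_s|_k-\alpha_ks$.
\end{definition}

One instance of the rarest symbol shows that $D(C)\ge1/2$.

\begin{example}\label{eg:variance}
The cycle $(a_1a_2)^r(a_1a_1a_2)^r$ has distances $1,2$ for $a_1$ and $2,3$ for $a_2$. It has minimal variance by the criterion of \cite{GB}. Yet the arc $(a_1a_2)^r$ gives $D(C)\ge N/25$.
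\end{example}

\begin{definition}[Program and complexity]
A \emph{program} is a list of rules $X:=YZ$ or $X:=Y^q$, where $Y,Z$ are symbols or earlier words and $q$ is a positive integer. It produces the cycle obtained by closing its last word. The \emph{complexity} of a cycle is $\chi(C):=\max_\ell p(\ell)/\ell$, where $p(\ell)$ counts its different arcs of length $\ell$.
\end{definition}

The quantity $\chi$ is a standard measure of compressibility \cite{KNP}. Admissible cycles have $\chi(C)\ge p(1)=n$. The next lemma is essentially in \cite{Charikar}.

\begin{lemma}\label{lem:mk}
A cycle produced by $g$ rules has $\chi(C)\le g+1$.
\end{lemma}

\begin{proof}
An arc of length $\ell\ge2$ crosses the closing point of the cycle, or occurs across a junction in some rule. It is determined by the rule, or the closing point, and by its number of symbols before the first such junction. Thus $p(\ell)\le(g+1)(\ell-1)$. Also $p(1)\le g+1$, since joining $n$ symbols takes at least $n-1$ concatenations.
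\end{proof}

We use Tijdeman's theorem \cite{Tijdeman} in the following form. Given positive integers $c_k$ with sum $f$, there is a word of length $f$ whose prefix of any length $s$ contains the $k$th symbol $sc_k/f$ times, up to an error smaller than one. It is computable in time polynomial in $f$. We fix one such \emph{Tijdeman word} for each vector $(c_k)$.

Finally, we divide the symbols into \emph{classes}. Put $\beta_1:=1$. Class $i$ consists of the symbols outside earlier classes with $\alpha_k\ge\beta_i/(16n^3)$, and $\beta_{i+1}$ is the total frequency of the symbols still remaining. The classes are nonempty until the alphabet is exhausted, and $\beta_{i+1}\le\beta_i/16$. In all constructions the alphabet is listed class by class, keeping the given order inside each class.

\section{Deviation and the repetition lemma}
\label{sec:repetition}

Let $\rho(\ell)$ be the minimum over $s$ of the sum of the ranges of $E_1,\ldots,E_n$ on $[s,s+\ell]$. Then $0\le\rho(\ell)\le nD(C)$.

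\begin{lemma}[Repetition lemma]\label{lem:repetition}
If $\chi(C)\le S$, with $S$ an integer, then for every $\ell\ge1$
\[
\rho(4S\ell)\ge\rho(\ell)+\min_{\ell\le q\le2S\ell}\ \sum_{k=1}^n\dist(q\alpha_k,\Z),
\]
the minimum being over integers $q$.
\end{lemma}

\begin{proof}
An arc of length $4S\ell$ has at least $2S\ell+1$ windows of length $2\ell$. Two of them are equal, at an offset $q\le2S\ell$. If $q<\ell$, their union has period $q$, and we replace $q$ by its least multiple which is at least $\ell$. In either case, the arc contains two equal windows of length $\ell$ at an offset $q\in[\ell,2S\ell]$.

The values of $E_k$ on the second window are those on the first, translated by an element of $\Z-q\alpha_k$. The range on both windows together therefore exceeds the range on one by at least $\dist(q\alpha_k,\Z)$. Sum over $k$.
\end{proof}

\begin{lemma}\label{lem:diophantine}
For given $N\ge n$, all but a fraction $O(1/n)$ of the vectors $\m$ have a single class and satisfy
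\begin{equation}\label{eq:diophantine}
\sum_{k=1}^n\dist(q\alpha_k,\Z)\ge\frac n{100}
\quad\text{for all integers }160n^3\le q\le\min\{e^{n/32},N/20\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\m$ uniformly. Each value of $m_k$ has probability at most $(n-1)/(N-1)\le n/N$. Hence all $m_k\ge N/(16n^3)$, except with probability $1/(16n)$.

Condition on the $\nu:=\lfloor n/2\rfloor$ sums $s_i:=m_{2i-1}+m_{2i}$, and assume they are all at least $N/(8n^3)$. The $m_{2i-1}$ are then independent and uniform on $\{1,\ldots,s_i-1\}$. Fix $q$ in the stated range, so that $s_iq/N\ge20$. The number of values with $\dist(qm_{2i-1}/N,\Z)<1/8$ is at most
\[
\Bigl(\frac{s_iq}N+2\Bigr)\Bigl(\frac N{4q}+1\Bigr)\le0.33\,s_i\le\frac{s_i-1}2 .
\]
By Hoeffding's inequality, at least $\nu/4$ of the distances are $1/8$ or more, except with probability $e^{-\nu/8}$. Their sum is then at least $\nu/32\ge n/100$. A union bound over $q$ finishes the proof.
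\end{proof}

\section{Cutting schemes and the frame lemma}
\label{sec:frames}

The repetition lemma suggests repeating words at offsets $q$ for which $q\alpha$ is nearly integral. We show that this is possible at all but $O(n)$ scales, whatever $\alpha$ is.

Fix an integer $b\ge(10n)^6$, and let $J$ be the least positive integer with $N\le2b^J$. Put $\theta_k:=\alpha_1+\dots+\alpha_k$, and for $q\in\Z$ let
\[
\err q:=\max_{k<n}\dist(q\theta_k,\Z).
\]

\begin{definition}[Cutting scheme]
A \emph{scheme} is a sequence of nested partitions of $[0,N]$ into \emph{blocks} with integer endpoints, at levels $J,\ldots,0$. Level $J$ has one block, the blocks of level $0$ have length one, and those of level $0<j<J$ have lengths in $[b^j/2,2b^j]$. The subdivision of a block depends only on its level and length. The \emph{cuts of level $j$} are the offsets of the level $j$ blocks in their parents.
\end{definition}

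A block has at most $4b$ children. A \emph{ruler of level $j$} is a list of integer \emph{marks} $r_0=0,r_1,\ldots,r_{3b}$ with $|r_\nu-\nu b^j|\le b^j/4$. Cutting a block of level $j+1$ and length $x$ at the marks not exceeding $x-b^j/2$ gives blocks of the lengths required at level $j$.

We need a routine which finds a nonzero lattice vector at most $\gamma$ times longer than the shortest. In the \emph{exact version}, $\gamma=1$ and $M:=12n$. In the \emph{fast version} we use the LLL algorithm \cite{LLL}, which achieves $\gamma=2^n$ in polynomial time for rational lattices of rank at most $n$, and $M:=12n^2$. In both versions, put
\[
\Gamma:=12bnM,\qquad\delta:=\frac1{16n\Gamma},\qquad\varepsilon:=\frac\delta{8n^2}\ge b^{-2}.
\]

\begin{definition}[Frame]
A \emph{frame} consists of a vector $\vartheta\in\R^d$ with $0\le d<n$, an interval of levels $I=[j_0,j_1]\subset[0,J-1]$, and a linear form $t$ on $\R^{1+d}$ with integer coefficients. The \emph{error} of $x=(x_0,z)\in\R^{1+d}$ is $e(x):=z-x_0\vartheta$, measured in the Euclidean norm $|\cdot|$. We require that
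\begin{equation}\label{eq:frame}
|t(x)/b^{j_0}-x_0|\le\delta\,(|x_0|+|e(x)|)\quad\text{for all }x.
\end{equation}
\end{definition}

Integer vectors $x$ will stand for blocks of length $t(x)$. The \emph{root frame} has $\vartheta=(\theta_1,\ldots,\theta_{n-1})$, $I=[0,J-1]$ and $t(x)=x_0$. The next lemma plays the part of the Euclidean division. It reduces a frame to new frames, whose errors count for much less.

\begin{lemma}[Frame lemma]\label{lem:frame}
The interval $I$ of a frame splits into at most $M$ \emph{coarse} levels, among them $j_0$, and at most $n$ intervals $I'=[j_0',j_1']$ of \emph{fine} levels. For each $I'$ there are a frame $(\vartheta',I',t')$ of dimension $d'\le d$ and an integer linear map $\varphi:\R^{1+d'}\to\R^{1+d}$ such that $t'=t\circ\varphi$ and
\begin{equation}\label{eq:contract}
|e(\varphi x)|\le\delta\,\bigl(|e'(x)|+|t'(x)|/b^{j_1'}\bigr)\quad\text{for all }x.
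\end{equation}
If $d'=d$, then $j_1'=j_1$.
\end{lemma}

\begin{proof}
Put $\|x\|_j^2:=(t(x)/b^j)^2+|e(x)|^2$. By \eqref{eq:frame} these are Euclidean norms, nonincreasing in $j$. At level $j_0$ the lattice $\Z^{1+d}$ has covolume at most $2$, and its nonzero vectors have norm at least $1/2$.

We build subspaces $0=U_{j_0}\subset U_{j_0+1}\subset\cdots$. To obtain $U_j$, start from $U=U_{j-1}$. While $U$ is proper, apply the routine to the image of $\Z^{1+d}$ in $\R^{1+d}/U$, with the quotient norm of $\|\cdot\|_j$. If the vector found has norm at most $\varepsilon$, adjoin an integer lift of it to $U$. Otherwise stop. The final quotient lattice $\Lambda_j$ has no nonzero vector shorter than $\varepsilon/\gamma$. The vectors spanning $U_j$ have Gram--Schmidt norms at most $\varepsilon$ for $\|\cdot\|_j$.

Let $\sigma(U):=\min\{|e(x)|:x\in U,\ t(x)=1\}$, with value $\infty$ if $t$ vanishes on $U$. Call $j$ fine if $b^j\sigma(U_j)\le\varepsilon$, and coarse otherwise. The fine levels with a given $U_j=U$ form an interval, and $U\neq0$. There are thus at most $n$ such intervals. If $U$ is the whole space, then $\sigma(U)=0$ and the interval ends at $j_1$.

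\emph{Counting coarse levels.} Since $\varepsilon\ge b^{-2}$, at most $2n$ levels satisfy $\varepsilon<b^j\sigma(U_j)<1$. Let $A$ be the number of levels with $b^j\sigma(U_j)\ge1$.

Fix $U$. A vector attaining $\sigma=\sigma(U)$ is orthogonal to $U\cap\ker t$ in all our norms. As $j$ varies, volume in $U$ is therefore proportional to $(b^{-2j}+\sigma^2)^{1/2}$, while volume in $\R^{1+d}$ is proportional to $b^{-j}$. The quotient covolume is proportional to $(1+b^{2j}\sigma^2)^{-1/2}$, or to $b^{-j}$ if $\sigma=\infty$. So a change of norm never increases it, and after each of the $A$ levels it is divided by at least $b/2$.

Put $H:=\gamma b^4$. Just after a change of norm, the quotient has no nonzero vector shorter than $\varepsilon/(\gamma b)$. By Minkowski's theorem, its sublattices of rank $r$ have covolume at least $(\varepsilon/(\gamma bn))^r\ge H^{-r}$. Enlarging $U$ by $r$ dimensions thus multiplies the quotient covolume by at most $H^r$. For the same reason every $\Lambda_j$ has covolume at least $H^{-n}$. Consequently $(b/2)^{A-1}\le2H^{2n}$. This gives $A\le10n+3n\log_b\gamma$, and $A+2n\le M$.

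\emph{The new frames.} Let $I'$ be a fine interval with subspace $U$ of dimension $r$. Subtracting integer multiples of earlier spanning vectors from later ones gives a basis $y_1,\ldots,y_r$ of $U$, made of integer vectors with $\|y_l\|_{j_0'}\le\sqrt n\,\varepsilon$. Choose $p=\sum c_ly_l$ with
\[
t(p)=b^{j_0'},\qquad|e(p)|\le\varepsilon b^{j_0'-j_1'},
\]
and number the basis so that $|c_1|$ is largest. Since $\|p\|_{j_0'}\ge1$, we have $|c_1|\ge n^{-3/2}/\varepsilon$. Hence $\kappa c_1$ is an integer for some $\kappa$ with $|\kappa-1|\le n^{3/2}\varepsilon$.

Put $d':=r-1$. Let $\vartheta'$ consist of the fractional parts of $\kappa c_2,\ldots,\kappa c_r$, and define
\[
\varphi(x):=x_0\sum_{l\ge1}\lfloor\kappa c_l\rfloor y_l+\sum_{l\ge2}z_ly_l
=x_0\kappa p+\sum_{l\ge2}e'(x)_l\,y_l .
\]
The last sum has $\|\cdot\|_{j_0'}$ norm at most $n\varepsilon|e'(x)|$. Therefore
\[
|t'(x)/b^{j_0'}-\kappa x_0|\le n\varepsilon|e'(x)|,\qquad
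|e(\varphi x)|\le\varepsilon|t'(x)|/b^{j_1'}+2n\varepsilon|e'(x)|.
\]
These imply \eqref{eq:frame} for the new frame and \eqref{eq:contract}, even with $\delta/4$ in place of $\delta$.
\end{proof}

\begin{lemma}\label{lem:ladder}
For every frame there are sets $F_j\subset\Z^{1+d}$, vectors $f_j\in F_j$ and numbers $\eta_j$, for $j\in I$, together with an expression of each member of $F_{j+1}$ as an ordered sum of members of $F_j$, for $j_0\le j<j_1$, such that:
\begin{enumerate}
\item[(a)] $b^j/2\le t(x)\le2b^j$ and $|e(x)|\le\Gamma$ on $F_j$, and $t(f_j)\le3b^j/2$;
\item[(b)] the vector $4bf_j$ and the proper partial sums of the expressions in terms of $F_j$ have errors at most $\eta_j$, and $\sum_j\eta_j\le\Gamma$;
\item[(c)] $|F_j|\le(d+1)L$, where $L:=2n^2\Gamma$, and $|F_{j_0}|\le n\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of levels. Apply Lemma~\ref{lem:frame}, apply the induction hypothesis to each new frame, and map the results by $\varphi$. At a fine level take $f_j:=\varphi f_j'$ and $\eta_j:=\delta(\eta_j'+6b^{j+1-j_1'})$. By \eqref{eq:contract}, this bounds the errors named in (b) for the mapped objects, and
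\begin{equation}\label{eq:fine}
\sum_{j\text{ fine}}\eta_j\le n\delta(\Gamma+12b)\le1/8.
\end{equation}
The members of $\varphi F_j'$ have errors at most $\delta(\Gamma+2)<1$. At a coarse level, let $f_j$ be a nearest integer vector to $b^{j-j_0}(1,\vartheta)$. It satisfies (a) by \eqref{eq:frame}. For coarse $j>j_0$ put $\eta_j:=2b\sqrt n$.

Construct $F_j$ for $j>j_0$ downwards. Start it as $\varphi F_j'$ at a fine level, and as $\{f_j\}$ at a coarse one. Write each $x\in F_{j+1}$ that does not already have a mapped expression as
\[
x=f_j+\dots+f_j+x',
\]
with as many copies of $f_j$ as leave $t(x')\ge b^j/2$, and add $x'$ to $F_j$. There are at most $4b$ copies, and $t(x')\le2b^j$.

Each remainder $x'$ descends from a coarse vector $f_{j'}$ or from a member of some $\varphi F'_{j_0'}$. There are at most $M+n^2\Gamma\le L$ such origins, and each leaves one remainder per level. No remainders enter an interval with $d'=d$, because that interval is the highest. This proves (c) for $j>j_0$. Put $\Gamma_0:=\Gamma/4=3bnM$. The sum of the $\eta_j$ so far, and all errors so far, are at most $\sqrt n+2b\sqrt nM+1/8\le\Gamma_0$.

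At level $j_0$ we cut differently, so as to leave few vectors. Let $f:=f_{j_0}$. Let $F_{j_0}$ consist of the vectors obtained from $f$ by changing at most one of its last $d$ coordinates, by an integer of size at most $2\Gamma_0$. There are at most $n\Gamma$ of these, and they satisfy (a) by \eqref{eq:frame}. For $x\in F_{j_0+1}$, inequality \eqref{eq:frame} gives $b/3\le x_0\le3b$. Hence $x=x_0f+(0,c)$ with $|c|\le2\Gamma_0$. Add the $d$ coordinates of $c$ to $d$ different copies of $f$. This expresses $x$ in terms of $F_{j_0}$, with partial sums of error at most $\eta_{j_0}:=3\Gamma_0$. Thus $\sum_j\eta_j\le\Gamma$.
\end{proof}

\begin{corollary}\label{cor:scheme}
Let $\mathcal K$ be the set of coarse levels of the root frame, so that $|\mathcal K|\le M$. For any rulers at the levels in $\mathcal K$, there is a scheme with at most $b^3$ lengths per level whose coarse cuts are marks of these rulers. Its cuts $q$ at fine levels $j$ satisfy $\err q\le\eta_j$, for numbers $\eta_j$ of sum at most $1/8$.
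\end{corollary}

\begin{proof}
Run the downward construction above for the root frame, keeping only the lengths $t(x)$. Start with the additional length $N$ at level $J$. At every coarse level, including level $0$, cut with the ruler. If a length receives several subdivisions at one level, keep one of them.

The origins of remainders are now $N$, the gaps of the rulers and the sets $\varphi F'_{j_0'}$. A level thus has at most $nL+1+3bM+n^2\Gamma\le b^3$ lengths. In the root frame, $\err{t(x)}\le|e(x)|$ for integer $x$, so \eqref{eq:fine} gives the last claim.
\end{proof}

\section{The Lattice Sequencing Algorithm (LSA)}
\label{sec:algorithm}

We first decide roughly how many instances of each symbol precede each position, and then turn these counts into a cycle. Put $|v|_*:=\max_k|v_1+\dots+v_k|$. Let $R(q)\in\Z^n$ be the vector whose partial sums are the nearest integers to $q\theta_1,\ldots,q\theta_n$, with ties rounded up. Its coordinates add up to $q$, and $|R(q)-q\alpha|_*=\err q\le1/2$.

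\begin{definition}[Cost]
A ruler \emph{has cost} $c$ if there are a finite set $Q\subset\Z$ and a number $\eta$, with $\eta+\log_b|Q|\le c$, such that every mark is a sum $q'+q''$ with $q'\in Q$ and $\err{q''}\le\eta$.
\end{definition}

Every ruler has cost $1/2$, with $Q=\{0\}$. Fix rulers with costs $c_j\le1/2$ for $j\in\mathcal K$, their sets $Q_j$ and splittings $q=q'+q''$, and the scheme of Corollary~\ref{cor:scheme}. Put
\[
D_0:=1+\sum_{j\in\mathcal K}c_j\le7n^2 .
\]

\begin{lemma}\label{lem:path}
There are vectors $X(s)\in\Z^n$, $0\le s\le N$, with coordinate sum $s$, such that $X(0)=0$, $X(N)=\m$ and $|X(s)-s\alpha|_*\le2D_0$. The blocks of each level fall into at most $b^6$ \emph{types}. The type of $[s,s']$ determines its length and all differences $X(s+u)-X(s)$, $0\le u\le s'-s$.
\end{lemma}

\begin{proof}
Group the coarse levels into consecutive batches, from the top down. Close a batch as soon as the product of its $|Q_j|$ reaches $b$. There are at most $1+\sum\log_b|Q_j|$ batches.

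For $s<N$ write $s=\sum_{j<J}q_j$, where $q_j$ is the offset in its parent of the level $j$ block containing $[s,s+1]$. Define
\[
Y(s):=\sum_{j\text{ fine}}R(q_j)+\sum_{j\text{ coarse}}R(q_j'')
+\sum_{\text{batches }B}R\Bigl(\sum_{j\in B}q_j'\Bigr).
\]
The triangle inequality gives $|Y(s)-s\alpha|_*\le D_0$. Put $X(s):=Y(s)-Y(0)$ for $s<N$, and $X(N):=\m$.

The \emph{memory} of a level $j$ block is the sum of its $q'_{j'}$, $j'\ge j$, over the batch still open after level $j$. It takes fewer than $b$ values at each level. The length and memory of $[s,s']$ determine $X(s+u)-X(s)$ for $u<s'-s$. The type consists of the length, the memory and the \emph{increment} $X(s')-X(s)$. It determines the types of the children.

Call a level $j$ block of length $x$ \emph{regular} if its increment $v$ satisfies
\[
|v-x\alpha|_*\le2\sum_{\text{fine }j'\ge j}\eta_{j'} .
\]
The right side is at most $1/4$, so $v=R(x)$. Thus a level has at most $b^4$ regular types. The top block is regular.

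At a fine level, a child other than the last has increment $R(\tilde q)-R(q)$ for consecutive cuts $q,\tilde q$, and is regular. The last child has the increment of its parent minus some $R(q)$, and is regular if the parent is. So the number of irregular types does not grow at a fine level. At a coarse level, consider the children other than last children of irregular blocks. Their types are determined by their rank and by the length and memory of the parent. The number of irregular types therefore grows by at most $4b^5$. Finally, $b^4+4Mb^5\le b^6$.
\end{proof}

The coordinates of $X$ need not increase, so $X$ does not yet describe a word. We use its values for each class only on blocks long enough to hold many symbols of that class.

\begin{lemma}\label{lem:spelling}
There is an admissible cycle $C$, produced by at most $b^{34}\log N$ rules, with $D(C)=O(D_0)$ and $\chi(C)\le b^{34}$. All distances between consecutive instances of $a_k$ are $O(N/m_k)$.
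\end{lemma}

\begin{proof}
\emph{Construction.} Let $j_i$ be the least level $j<J$ with $\beta_ib^j\ge b/12$, or $J$ if there is none. Call the blocks of level $j_i$ the \emph{$i$-blocks}. If $j_i<J$, an $i$-block of length $x$ satisfies
\begin{equation}\label{eq:many}
\alpha_kx\ge b/(384n^3)\ge100D_0\quad\text{for $a_k$ in class }i.
\end{equation}
Any sum of consecutive coordinates of $X(s)-s\alpha$ has size at most $4D_0$.

For an $i$-block $[s,s+x]$, let $h$ be the sum of the coordinates of its increment over the classes $i,i+1,\ldots$. \emph{Clock $i$} ticks in this block at the real times $s+\nu x/h$, $1\le\nu\le h$. Here $|h-\beta_ix|\le8D_0$, and $h=\beta_ix$ if $j_i=J$. Consecutive ticks are therefore between $1/(2\beta_i)$ and $2/\beta_i$ apart. By the choice of $j_i$, we have $h\le b^2$. Clock $1$ ticks at $1,\ldots,N$.

Each tick of clock $i+1$ \emph{captures} the first tick of clock $i$ at or after it. Since $\beta_{i+1}\le\beta_i/16$, the captured ticks are distinct and not consecutive. The other ticks are \emph{free}. Up to any time $\tau$, clock $i$ has $\beta_i\tau$ ticks within an error $5D_0$, and hence $(\beta_i-\beta_{i+1})\tau$ free ticks within $11D_0$.

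In an $i$-block of length $x$ with $f$ free ticks, give each symbol $a_k$ of class $i$ the count $c_k$ read from the increment. Then adjust the count of the first symbol of the class so that $\sum c_k=f$. The accumulated counts at the end $s$ of an $i$-block are within $15D_0$ of $\alpha_ks$. If $j_i<J$, then \eqref{eq:many} gives $c_k\ge\alpha_kx/2>0$. If $j_i=J$, then $c_k=m_k$.

Label the free ticks of the block by the Tijdeman word of $(c_k)$. A captured tick inherits the label of its captor. Let $C_s$ be the label of tick $s$ of clock $1$. As $X(N)=\m$, this cycle is admissible.

\emph{Deviation.} In the first $\tau$ time units of an $i$-block there are $f\tau/x+O(D_0)$ free ticks. Since $c_k\le f$, the label $a_k$ appears on $c_k\tau/x+O(D_0)=\alpha_k\tau+O(D_0)$ of them. The total delay of a label, from clock $i$ to clock $1$, is at most
\begin{equation}\label{eq:delay}
\sum_{i'<i}2/\beta_{i'}<1/(4\beta_i),
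\end{equation}
which is less than the spacing of clock $i$. The delay changes the count of $a_k$ up to any time by at most one. Thus $E_k(s)=O(D_0)$.

Every $i$-block contains the label $a_k$, and so does every run of $\lceil2f/c_k\rceil=O(\beta_i/\alpha_k)$ free ticks within it. Free ticks are at most $4/\beta_i$ apart. With \eqref{eq:delay}, this bounds the distances by $O(1/\alpha_k)$.

\emph{Counting words.} A block $[s,s']$ carries the word $C_{s+1}\ldots C_{s'}$ and the ticks in $(s,s']$. Fix $j<J$, and let $i$ be the first class with $\beta_i\le1/(12b^j)$. If there is none, ignore clock $i$ below. Every earlier class $i'$ has $j_{i'}\le j+1$.

Consider a level $j$ block with parent $P$. The type of $P$ determines the ticks of the earlier clocks in $P$, relative to its start. No capture of these ticks crosses an endpoint of $P$, since each nonzero endpoint is a tick of all those clocks. Hence the type of $P$ and the ticks of clock $i$ in $P$ determine the word of $P$, except for the labels inherited from clock $i$. By \eqref{eq:delay}, those labels are more than $3b^j$ apart. At most one lies in our block.

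If $j_i\le j+1$, the type of $P$ also determines the ticks of clock $i$ in $P$. Otherwise there are none, or they are determined by the type of the $i$-block containing $P$ and the rank in that block of the first of them. The word of our block is thus determined by a \emph{signature}: the type of $P$, the rank of the block in $P$, these data on clock $i$, and at most one label. The number of signatures is at most
\[
b^6\cdot4b\cdot(b^8+1)\cdot n\le b^{16}.
\]

One representative of each signature, concatenated from its children, gives a program with at most $4b^{17}J\le b^{34}\log N$ rules. Given $\ell$, take the least $j$ with $b^j\ge2\ell$. If $j<J$, an arc of length $\ell$ lies in two cyclically consecutive blocks of level $j$, so $p(\ell)\le b^{32}\cdot2b^j\le b^{34}\ell$. Otherwise $p(\ell)\le N\le4b\ell$.
\end{proof}

The \emph{Lattice Sequencing Algorithm} takes $\m$ and $b$, and proceeds as follows.
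\begin{enumerate}
\item List the alphabet by classes, and reduce the root frame recursively by Lemmas~\ref{lem:frame} and~\ref{lem:ladder}.
\item Choose rulers at the coarse levels, and tabulate the subdivisions of Corollary~\ref{cor:scheme}.
\item From level $J$ downwards, keep one block for each signature met, and compute the signatures of its children.
\item Output the corresponding concatenations from level $0$ upwards.
\end{enumerate}

\begin{theorem}\label{th:fast}
For every $\m$, a program with at most $S_0\log N$ rules, producing an admissible cycle with $D(C)=O(n^2)$ and $\chi(C)\le S_0$, can be computed deterministically in time polynomial in $n$ and $\log N$.
\end{theorem}

\begin{proof}
Use the fast version with $b=(10n)^6$, the rulers $r_\nu=\nu b^j$, $Q_j=\{0\}$ and $c_j=1/2$. Lemma~\ref{lem:spelling} gives the bounds. It remains to check the running time.

In Lemma~\ref{lem:frame}, round each coordinate of $\vartheta'$ to a multiple of $b^{-J-2}$. The new error $\tilde e$ satisfies $|e'-\tilde e|\le|x_0|b^{-J-1}$. As \eqref{eq:frame} was proved with $\delta/4$, it still holds with $\delta$. It then gives $|e'|\le2|\tilde e|+|t'|/b^J$, so \eqref{eq:contract} survives too. By \eqref{eq:frame}, the coefficients of $t'$ are integers of size $O(b^J)$. Every frame thus has a description of polynomial length, independently of its depth in the recursion.

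Different frames have different first levels, so there are at most $J$ of them. The lifts in Lemma~\ref{lem:frame} can be reduced to norm at most one, and the vectors in Lemma~\ref{lem:ladder} are bounded by (a). All have polynomial bit length. Steps (1) and (2) therefore take polynomial time.

From the table we can find the blocks containing a given time, their types and the ticks in an $i$-block. A label is found by following at most $n$ captures and computing a Tijdeman word of length at most $b^2$. Each signature is therefore computable in polynomial time, and only polynomially many are computed.
\end{proof}

\section{Optimality for large alphabets}
\label{sec:optimality}

We now use the exact version, where $|\mathcal K|\le12n$, and choose better rulers.

\begin{lemma}\label{lem:packing}
For every $\m$ there are rulers with $\sum_{j\in\mathcal K}c_j=O(n\log\log b/\log b)$.
\end{lemma}

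\begin{proof}
Put $K:=\lceil\log b\rceil$. Call an integer \emph{$j$-near} if it is within $b^j/4$ of an integer $y$ with $\err y\le1/K$. Let $Q_j$ be a maximal subset of $\{\nu b^j:0\le\nu\le3b\}$ which contains $0$ and in which no difference of distinct members is $j$-near. By maximality, every $\nu b^j$ is within $b^j/4$ of a sum $q'+y$ with $q'\in Q_j$ and $\err y\le1/K$. These sums, with $r_0=0$, form a ruler of cost $1/K+\log_b|Q_j|$.

Form sums by choosing one member of $Q_j$ at each even level $j<J$. Take two different choices, and let $j$ be the highest level where they differ. The lower levels contribute at most $4b^{j-1}\le b^j/4$ to the difference $y$ of the sums. By the definition of $Q_j$, it follows that $\err y>1/K$. Multiplying the sums by $(\theta_1,\ldots,\theta_{n-1})$ modulo one therefore gives points in different cells of the grid of side $1/K$. Hence $\prod_{j\text{ even}}|Q_j|\le K^{n-1}$, and likewise for odd levels. The total cost is at most $12n/K+2n\log_bK$. Any cost above $1/2$ may be replaced by $1/2$.
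\end{proof}

\begin{lemma}\label{lem:random}
For given $N\ge n$, all but a fraction $O(1/n)$ of the vectors $\m$ admit, for every $b\ge(10n)^6$, rulers with $\sum_{j\in\mathcal K}c_j=O(1+n/\log b)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:diophantine} we may work with the given order of the alphabet. It suffices to find, for $16\le j\le J-6$, a ruler whose marks satisfy
\[
\err{r_\nu}\le\eta:=\max\{1/n,\ b^{-j/(4n)}\}.
\]
Indeed, these bounds add up to $O(1+n/\log b)$ over $\mathcal K$, and the other levels cost $O(1)$. We may assume $\eta<1/2$ and $J\ge22$.

For uniform $\m$, the set $\{\theta_1,\ldots,\theta_{n-1}\}$ consists of independent uniform points of $N^{-1}\Z/\Z$, conditioned to be distinct and nonzero. The condition has probability at least $1/2$, so we may drop it at the price of a factor two.

Fix $j$ and $1\le\nu\le3b$, and consider the integers $q\in[\nu b^j,\nu b^j+b^{j/2}]$. The set $G_q:=\{\omega\in\R/\Z:\dist(q\omega,\Z)\le\eta\}$ has measure $2\eta$. Two different such integers $q,\tilde q$ have $u:=q/\gcd(q,\tilde q)\ge b^{j/2}$. For Lebesgue-uniform $\omega$, given $q\omega$, the point $\tilde q\omega$ is uniform on $u$ equally spaced points. So $G_q\cap G_{\tilde q}$ has measure at most $2\eta(2\eta+1/u)$. These sets are unions of at most $8b^{j+1}$ intervals. For a uniform point of $N^{-1}\Z/\Z$ we obtain
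\[
\Pr(G_q)\ge2\eta-\xi,\qquad\Pr(G_q\cap G_{\tilde q})\le4\eta^2+\xi,
\qquad\xi:=b^{-j/2}+8b^{j+1}/N .
\]

Let $Z$ count the integers $q$ in our interval with $\err q\le\eta$. Then $\mathbb EZ\ge b^{j/2}\eta^n\ge b^{j/4}$. Since $\eta\ge1/n$ and $n^3\xi\le1$, the joint probability for two different integers is at most $1+O(n^3\xi)$ times the product of their probabilities. Chebyshev's inequality gives
\[
\Pr(Z=0)\le b^{-j/4}+O(n^3\xi).
\]
As $N>b^{J-1}$, the sum over $\nu$ and $j$ is $O(b^{-2})$. The sum over all $b\ge(10n)^6$ is $O(1/n)$.
\end{proof}

\begin{theorem}\label{th:all}
For every $\m$ and every $S\ge S_0$, there is an admissible cycle $C$, produced by at most $S\log N$ rules, such that $\chi(C)\le S$ and
\[
D(C)=O\Bigl(1+\frac{\min\{n\log\log S,\ \log N\}}{\log S}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $b:=\lfloor S^{1/34}\rfloor$ and the rulers of Lemma~\ref{lem:packing}. Their total cost is also at most $J/2=O(1+\log N/\log b)$. Apply Lemma~\ref{lem:spelling}.
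\end{proof}

\begin{theorem}\label{th:typical}
For given $N\ge n\ge2$, all but a fraction $O(1/n)$ of the vectors $\m$ have both of the following properties.
\begin{enumerate}
\item[(i)] Every admissible cycle satisfies
\[
D(C)=\Omega\Bigl(1+\frac{\min\{n,\log N\}}{\log\chi(C)}\Bigr).
\]
\item[(ii)] For every $S\ge S_0$, some admissible cycle $C$ with $\chi(C)\le S$ is produced by at most $S\log N$ rules and satisfies
\[
D(C)=O\Bigl(1+\frac{\min\{n,\log N\}}{\log S}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), repeat the last proof with Lemma~\ref{lem:random}. For (i), assume \eqref{eq:diophantine}. Put $S:=\lceil\chi(C)\rceil\ge n$, $T:=\min\{e^{n/32},N/20\}$ and $\ell_i:=160n^3(4S)^i$. Lemma~\ref{lem:repetition} gives $\rho(\ell_{i+1})\ge\rho(\ell_i)+n/100$ as long as $\ell_{i+1}\le T$. Since $\rho\le nD(C)$,
\[
D(C)\ge\frac{\log T}{100\log(4S)}-O(1).
\]
Together with $D(C)\ge1/2$, this proves (i).
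\end{proof}

\begin{corollary}\label{cor:programs}
For the vectors of Theorem~\ref{th:typical} and every $g\ge S_0\log^2N$, the least deviation of an admissible cycle produced by at most $g$ rules is
\[
\Theta\Bigl(1+\frac{\min\{n,\log N\}}{\log g}\Bigr).
\]
The lower bound needs no restriction on $g$. For every $\m$ and $g\ge S_0\log^2N$, the upper bound holds with an extra factor $\log\log g$.
\end{corollary}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:mk}. For the upper bounds take $S:=g/\log N$, which is at least $S_0$ and at least $\sqrt g$.
\end{proof}

\section{Applications}
\label{sec:apps}

Return to the forking line of \cite{GB}, and let branch $k$ consume its input at the constant rate $\alpha_k$. The buffer which keeps it from starving or overflowing has size equal to the range of $E_k$. So $D(C)$ is the largest buffer needed. Theorem~\ref{th:fast} gives buffers $O(n^2)$, however long the round is. The controller stores only the program, from which the symbol at any position can be read in polynomial time.

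The distances between equal symbols are also controlled. By the round trip lemma of \cite{GB}, the distances of $a_k$ add up to $N$. Their squares, summed over all symbols and divided by $N$, form the second moment, which is at least $\sum_kN/m_k$ for every admissible cycle. By the last claim of Lemma~\ref{lem:spelling}, all the cycles constructed here are within a constant factor of this bound.

The results pass to infinite words, whose deviation from a frequency vector $\alpha$ is defined by a supremum over factors.

\begin{corollary}
For every probability vector $\alpha\in\R^n$ and every $S\ge S_0$, some infinite word has $p(\ell)\le S\ell$ for all $\ell$, and deviation $O(1+n\log\log S/\log S)$. For all $\alpha$ outside a fraction $O(1/n)$ of the simplex and all $S\ge n$, every infinite word with $p(\ell)\le S\ell$ for all $\ell$ has deviation $\Omega(1+n/\log S)$.
\end{corollary}

\begin{proof}
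Let $\m/N\to\alpha$, and take a limit point of the periodic words of Theorem~\ref{th:all}. Each prefix of the limit is an arc of infinitely many of them, so both bounds persist.

For the converse, let $N\to\infty$ in Lemma~\ref{lem:diophantine}. The law of $\m/N$ tends to the uniform law on the simplex, and \eqref{eq:diophantine} becomes a fixed closed condition. It therefore holds outside a fraction $O(1/n)$. The proofs of Lemma~\ref{lem:repetition} and Theorem~\ref{th:typical}(i) then apply unchanged.
\end{proof}

Cassaigne, Labb\'e and Leroy \cite{CLL} ask for a continued fraction algorithm on $n\ge4$ symbols which gives bounded deviation and complexity $(n-1)\ell+1$ for almost all frequencies. By the corollary, any such algorithm incurs deviation $\Omega(n/\log n)$ on all but a fraction $O(1/n)$ of the simplex.

\begin{thebibliography}{99}

\bibitem{Adamczewski} B. Adamczewski, \emph{Symbolic discrepancy and self-similar dynamics}, Ann. Inst. Fourier 54 (2004), 2201--2234.

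\bibitem{BCCSY} V. Berth\'e, O. Carton, N. Chevallier, W. Steiner and R. Yassawi, \emph{A dynamical view of Tijdeman's solution of the chairman assignment problem}, arXiv:2405.08532.

\bibitem{BST} V. Berth\'e, W. Steiner and J. M. Thuswaldner, \emph{Multidimensional continued fractions and symbolic codings of toral translations}, arXiv:2005.13038.

\bibitem{BC} N. Brauner and Y. Crama, \emph{The maximum deviation just-in-time scheduling problem}, Discrete Appl. Math. 134 (2004), 25--50.

\bibitem{CLL} J. Cassaigne, S. Labb\'e and J. Leroy, \emph{Almost everywhere balanced sequences of complexity $2n+1$}, arXiv:2102.10093.

\bibitem{Charikar} M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai and A. Shelat, \emph{The smallest grammar problem}, IEEE Trans. Inform. Theory 51 (2005), 2554--2576.

\bibitem{CKM} A. Corominas, W. Kubiak and N. Moreno Palli, \emph{Response time variability}, J. Sched. 10 (2007), 97--110.

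\bibitem{DT} J.-M. Dumont and A. Thomas, \emph{Syst\`emes de num\'eration et fonctions fractales relatifs aux substitutions}, Theoret. Comput. Sci. 65 (1989), 153--169.

\bibitem{GB} L. Ghezzi and R. Baldacci, \emph{A Euclidean algorithm for binary cycles with minimal variance}, arXiv:1804.01207.

\bibitem{KNP} T. Kociumaka, G. Navarro and N. Prezza, \emph{Toward a definitive compressibility measure for repetitive sequences}, IEEE Trans. Inform. Theory 69 (2023), 2074--2092.

\bibitem{Lagarias} J. C. Lagarias, \emph{Geodesic multidimensional continued fractions}, Proc. London Math. Soc. 69 (1994), 464--488.

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz, \emph{Factoring polynomials with rational coefficients}, Math. Ann. 261 (1982), 515--534.

\bibitem{Lothaire} M. Lothaire, \emph{Algebraic Combinatorics on Words}, Cambridge University Press, 2002.

\bibitem{Ruzsa} I. Z. Ruzsa, \emph{An analog of Freiman's theorem in groups}, Ast\'erisque 258 (1999), 323--326.

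\bibitem{SY} G. Steiner and S. Yeomans, \emph{Level schedules for mixed-model, just-in-time processes}, Management Sci. 39 (1993), 728--735.

\bibitem{Tijdeman} R. Tijdeman, \emph{The chairman assignment problem}, Discrete Math. 32 (1980), 323--330.

\end{thebibliography}

\end{document}
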